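# Recognizing Persistent Finite-State Goals Without a Hypothesis Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pursues several goals interleaves their plans, and the number of explanations of its behaviour can grow exponentially. Weighted model counting algorithms enumerate these explanations, in full or in part. This paper shows that the enumeration can be dropped when goals are persistent, that is, when each goal instance repeats a finite-state plan and is observed in steady state. Plans may be partially ordered, share actions, and be observed imperfectly.

For timestamped observations, we attach to each goal an order $r$, computable in polynomial time from the state machines of the individual plans. The goal is recognizable in every conjunction exactly when $r$ is finite. In that case, with up to $K$ interleaved instances and spurious observations at a known rate proportional to $K$, $\Theta(K^{r+1}\log(1/\delta))$ observations are necessary and sufficient for worst-case error $\delta$, with constants depending on the library and the noise ratio. The lower bound applies to exact Bayesian inference, and the upper bound is attained by a fixed number of counters. Without timestamps, deciding recognizability remains polynomial for fully observed, totally ordered plans, and becomes coNP-hard with partial orders.

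## 1 Introduction

Plan recognition is the task of inferring what an agent is trying to achieve from the actions it performs. Often many plans are under way at once. A player of a real-time strategy game commands dozens of units that patrol, harvest and scout. A network monitor sees the merged activity of many recurring jobs. In both cases the observer receives one stream of actions and is not told which plan produced each of them.

Given a plan library, PHATT [Geib and Goldman, 2009] and YAPPR [Geib *et al.*, 2008] obtain goal probabilities by summing over all hypotheses that explain the stream. DOPLAR [Kabanza *et al.*, 2013] expands the heaviest hypotheses first and bounds the contribution of the others. Other recognizers prune hypotheses [Sukthankar and Sycara, 2008], postpone their construction [Mirsky and Gal, 2016], or obtain them from a hierarchical planner [Zhang *et al.*, 2026]. This line of work raises two questions. Which goals can be recognized at all, when anything else in the library may be going on? And how much of the hypothesis space is needed to recognize them from as few observations as exact inference requires?

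We answer both questions for persistent goals with finite-state plans, observed in steady state. Our tool is the family of nested commutators of actions, the simplest of which compares how often $a$ is immediately followed by $b$ with how often $b$ is immediately followed by $a$. These quantities add up over interleaved plans. We prove that they also determine the entire distribution of the timestamped observations (Theorem 1). Questions about infinitely many conjunctions of goals thus become linear algebra on the individual plans, with the following results.

- Each goal has an *order* $r$, computable in time polynomial in the size of the plans' state machines. With timestamps, the goal is recognizable if and only if $r$ is finite (Theorems 2 and 3).
- Fix the library and a goal of finite order $r$. With up to $K$ instances and spurious observations at a known rate proportional to $K$, a fixed set of counters recognizes the goal from $O(K^{r+1}\log(1/\delta))$ observations. No recognizer, however many hypotheses it examines, improves on this worst-case bound by more than a constant factor (Theorems 3 and 4).
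- Without timestamps, recognizability is decidable in polynomial time if all actions are observed and each plan has a constant number of pending actions. It is coNP-hard if that number can vary (Theorems 5 and 6).

The closest earlier result is that distinguishability of two given hidden Markov chains is decidable in polynomial time [Chen and Kiefer, 2014; Kiefer and Sistla, 2016]. Applied here, it would need product chains of exponential size and would settle only one pair of conjunctions. Work on deinterleaving unknown Markov sources gives guarantees mainly for disjoint alphabets [Batu *et al.*, 2004; Seroussi *et al.*, 2012]. Action $n$-grams have been used to recognize a single goal [Blaylock and Allen, 2003].

Several ideas come from elsewhere. The additivity of commutators under shuffling is classical [Ree, 1958; Reutenauer, 1993], as is the additivity of cumulants. Theorem 1 is analogous to the recovery of vacuum correlations from commutators in quantum field theory [Ruelle, 1961]. That the first informative moment governs estimation at high noise is known for independent samples [Abbe *et al.*, 2018; Bandeira *et al.*, 2020]. Our lower bound establishes this principle for a single dependent stream.

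The next section defines persistent libraries. We then study commutators and use them to compute the order of a goal. After that, we present the counting recognizer and the matching lower bound. We finish with observations that carry no timestamps.

## 2 Plan Library

### 2.1 Syntax

We describe the behaviour of one goal instance as a Markovian arrival process [Neuts, 1979].

**Definition 1.** *A persistent library consists of a finite set $A$ of actions, a finite set $I$ of intendable goals and, for each $h\in I$, rational $m_h\times m_h$ matrices $Q_h$ and $M_{h,a}$ ($a\in A$), where:*

- *$Q_h$ is the generator of an irreducible continuous-time Markov chain, with stationary distribution $\pi_h$;*
- *$M_{h,a}\ge 0$ gives the rates of the transitions, self-loops included, that are reported as action $a$;*
- *the off-diagonal entries of $Q_h-\sum_a M_{h,a}$, which are the rates of unreported transitions, are nonnegative.*

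Any nonrecursive library of partially ordered decomposition rules, with rational rule probabilities and nonempty plans, yields a persistent library. A state is the unexecuted remainder of one plan. Each pending action is executed at rate 1, and a finished plan is replaced by a fresh plan for the same goal. The next action is then uniform over all pending actions, which is the default interleaving model of PHATT and DOPLAR. A sensor that independently misses or misreads actions changes only the matrices $M_{h,a}$.

For a totally ordered AND-OR tree, $m_h$ need not exceed the number of leaves. Partial orders and shared subgoals can make it exponentially larger than the grammar. Our running times refer to the size of the matrices.

As a running example, let $a$, $b$ and $c$ be moves to three regions of a map. The goal *Clockwise* repeats $abc$, and the goal *Counterclockwise* repeats $acb$. Each has three states, and both use every action equally often.

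### 2.2 Interpretation

The agent commits to a *conjunctive goal* $k\in\mathbb N^I$, which has $k_h$ instances of goal $h$ and $|k|$ instances in all. The instances run independently, each started from its stationary distribution. Each action is also reported spuriously at a known Poisson rate $\lambda\ge0$. The observer sees $\sigma_T$, the merged list of reports and their times up to time $T$.

The prior may be any distribution that gives every $k$ positive probability, such as the usual product of geometric distributions. We write $P(g\mid\sigma_T)$ for the posterior probability that $k_g>0$. A goal $g$ is *recognizable* if $P(g\mid\sigma_T)$ almost surely tends to 1 when $k_g>0$ and to 0 otherwise.

The instances of $k$ together form one process of the kind in Definition 1. Its stationary distribution $\pi$ is the tensor product of those of the instances. Its matrices $Q$ and $M_a$ are Kronecker sums, in which each term applies the matrix of one instance and leaves the others alone. For $k=0$ there is one state and the matrices are zero.

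A *word* is a string over $A\cup\{Q\}$, and its *order* is the number of action letters in it. Substituting the matrices for the letters, we define
$$\mu_k(w)=\pi\,w\,\mathbf 1,$$
where $\mathbf 1$ is the all-ones column. We extend $\mu_k$ to linear combinations of words and to matrix exponentials, and write $\mu_h$ for a single instance of $h$. Spurious reports are not included in $\mu_k$.

Since $Q$ is an irreducible generator, any combinations of words $x,y$ satisfy
$$\mu_k(Qx)=\mu_k(xQ)=0,\qquad \mu_k(xe^{tQ}y)=\mu_k(x)\mu_k(y)+\varepsilon(t),\tag{1}$$
where $\varepsilon$ is a finite linear combination of functions $t^ne^{\beta t}$ with $\operatorname{Re}\beta<0$.

The *moment density* of order $j$ is the intensity with which the instances report $a_1,\dots,a_j$ at times $t_1<\dots<t_j$, whatever happens in between. It equals
$$\mu_k\big(a_1e^{(t_2-t_1)Q}a_2\cdots e^{(t_j-t_{j-1})Q}a_j\big).\tag{2}$$
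Its derivatives with respect to the time gaps, at zero, are the values of the words of order $j$ that begin and end with an action. All other words of order $j$ have value zero. So the moment densities and the word values of order $j$ determine each other.

The word values of all orders determine the law of the observations. Indeed, the density of a complete record of the instances on $[0,T]$ has the form (2), with $Q-\sum_a a$ in place of $Q$ and one more exponential at each end.

Throughout, $C$ denotes a positive constant that depends only on the library and may change from line to line. For an integer vector $d$, we write $d^+$ and $d^-$ for its positive and negative parts.

## 3 Adding Up Interleaved Plans

The *bracket* of a nonempty word is defined by $[x]=x$ and $[xw]=x[w]-[w]x$, where $x$ is a letter. For example, $[ab]=ab-ba$. The order of $[w]$ is that of $w$. By the Jacobi identity, the commutator of two brackets is a linear combination of brackets whose order is the sum of their orders.

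Let $\Phi(w)\in\mathbb Q^I$ be the vector with entries $\Phi_h(w)=\mu_h([w])$.

**Lemma 1.** *For every conjunctive goal $k$ and nonempty word $w$, $\mu_k([w])=\Phi(w)\cdot k$.*

*Proof.* Matrices that act on different instances commute. By induction on $w$, the matrix of $[w]$ is therefore the Kronecker sum of its matrices for the separate instances. Multiplying by $\pi$ and $\mathbf 1$ gives the claim. ∎

In the running example, $\Phi(a)=(1/3,1/3)$ and $\Phi(ab)=(1/3,-1/3)$. The number of clockwise patrols is $\frac32(\mu_k(a)+\mu_k([ab]))$, however many patrols are interleaved.

Brackets span only a small part of the space of words, so they might be expected to lose information. In steady state they lose none.

**Theorem 1.** *Let $k$ and $k'$ be conjunctive goals over a persistent library, and let $j\ge0$. Then $\mu_k$ and $\mu_{k'}$ agree on all words of order at most $j$ if and only if*
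$$\Phi(w)\cdot k=\Phi(w)\cdot k'\quad\text{for all nonempty $w$ of order at most } j.$$
*If these equations hold for all $j$, then $k$ and $k'$ generate the same law of observations.*

*Proof.* Necessity follows from Lemma 1. For sufficiency, let $\theta=\mu_k-\mu_{k'}$. We show by induction on $n$ that $\theta$ vanishes on every product of $n$ brackets of total order at most $j$. This suffices because each letter is a bracket. The case $n=0$ is trivial, and the case $n=1$ is the hypothesis.

Consider a product $xY$ of total order at most $j$, where $x$ is a bracket and $Y$ is a product of $n-1\ge1$ brackets. Put $x_0=x$ and $x_{i+1}=Qx_i-x_iQ$. Each $x_i$ is a bracket of the same order as $x$. Moving $x_i$ through the factors of $Y$, one at a time, expresses $x_iY-Yx_i$ as a combination of products of $n-1$ brackets of total order at most $j$. Hence
$$\theta(x_iY)=\theta(Yx_i).$$
Now expand $x_i=\sum_l(-1)^l\binom il Q^{i-l}xQ^l$. By (1), only one term survives on each side:
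$$(-1)^i\,\theta(xQ^iY)=\theta(YQ^ix).$$
Multiplying by $(-t)^i/i!$ and summing over $i$, we obtain, for all real $t$,
$$\theta(xe^{tQ}Y)=\theta(Ye^{-tQ}x).\tag{3}$$

Apply (1) to both sides. The constant term is $\mu_k(x)\mu_k(Y)-\mu_{k'}(x)\mu_{k'}(Y)$, which is zero by induction. The left side of (3) is thus a combination of functions $t^le^{\beta t}$ with $\operatorname{Re}\beta<0$. The right side is such a combination with $\operatorname{Re}\beta>0$. These functions are linearly independent, so both sides vanish. Setting $t=0$ gives $\theta(xY)=0$.

The last assertion holds because word values determine the law. ∎

## 4 Computing the Order of a Goal

Let $W_j\subseteq\mathbb R^I$ be the span of the vectors $\Phi(w)$ with $w$ of order at most $j$. These spaces have rational bases, and $W_0=\{0\}$. Let $e_g$ be the unit vector of goal $g$.

**Definition 2.** *The order of a goal $g$ is the least $r$ such that $e_g\in W_r$. It is infinite if there is no such $r$.*

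Both patrols have order 2. For an example of infinite order, take three goals that repeat, respectively, $a$, $b$, and a fair choice between $a$ and $b$. Any two of them are easy to tell apart, but two instances of the third behave exactly like one instance of each of the others.

Every finite order $r\ge1$ occurs. Take two goals that each repeat a marker followed by $r$ random bits. The bits are uniform for one goal, and uniform subject to even parity for the other. The moment densities of the two goals agree below order $r$ and differ at order $r$. By Theorem 1, the vector $(1,-1)$ is orthogonal to $W_{r-1}$ but not to $W_r$. The marker puts $(1,1)$ in $W_1$, so both goals have order $r$.

**Theorem 2.** *The orders of all goals in a persistent library can be computed in time polynomial in the size of its matrices. Every finite order is at most $D=\sum_h m_h^2$. A goal of infinite order is not recognizable.*

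*Proof.* Evaluate brackets on the block-diagonal matrices $\bar Q=\operatorname{diag}(Q_h)_{h\in I}$ and $\bar M_a=\operatorname{diag}(M_{h,a})_{h\in I}$. The results lie in a space of dimension $D$. Let $L_j$ be the span of those of order at most $j$. Then $W_j$ is the image of $L_j$ under the linear map $X\mapsto(\pi_hX_h\mathbf 1)_h$.

The space $L_0$ is spanned by $\bar Q$. A word of order $j+1$ has the form $Q^naw$, where $w$ has order $j$ and may be empty. Hence $L_{j+1}$ is the smallest space that

- contains $L_j$, every $\bar M_a$, and every $\bar M_aX-X\bar M_a$ with $X\in L_j$; and
- is closed under $X\mapsto\bar QX-X\bar Q$.

This rule does not depend on $j$. The spaces therefore increase strictly until they become constant, which happens by $j=D$.

Bases are built as in the equivalence test for weighted automata [Tzeng, 1992]: form the required commutators and keep those that are linearly independent of the elements already kept. At most $D$ elements are kept in all. Each is a letter or extends an earlier element by one letter, so it is a bracket of length at most $D$ and has polynomial bit size. Gaussian elimination then tests whether $e_g\in W_j$.

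If $g$ has infinite order, there is an integer vector $d$ orthogonal to $W_D$ with $d_g>0$. By Theorem 1, $d^+$ and $d^-$ generate the same law. Both have positive prior probability and only the first contains $g$, so $g$ is not recognizable. ∎

## 5 Recognizing Goals by Counting

Brackets concern actions that occur almost simultaneously, which makes them costly to estimate directly. The recognizer measures the same information over intervals of fixed length.

A *probe* $p$ of order $j\ge1$ consists of actions $a_1,\dots,a_j$ and disjoint intervals $J_1<\dots<J_j$ in $[0,1)$ with rational endpoints. Let $Z_i$ be the number of reports of $a_i$ in $J_i$. The *value* of the probe is the joint cumulant
$$\operatorname{cum}(p)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}E\Big[\prod_{i\in B}Z_i\Big],\tag{4}$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$. In the absence of spurious reports, each expectation is an integral of a moment density.

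Let $\Psi_h(p)$ be the value for one instance of $h$ alone. Cumulants add over independent streams, so
$$\operatorname{cum}(p)=\Psi(p)\cdot k+\lambda_p,\tag{5}$$
where $\lambda_p=\lambda|J_1|$ if $j=1$ and $\lambda_p=0$ otherwise.

**Lemma 2.** *The vectors $\Psi(p)$, over all probes of order at most $j$, span $W_j$.*

*Proof.* Let $d$ be an integer vector orthogonal to $W_j$. By Theorem 1, $d^+$ and $d^-$ have the same moment densities up to order $j$, so $\Psi(p)\cdot d=0$. Such vectors $d$ span the orthogonal complement of $W_j$. Hence $\Psi(p)\in W_j$.

For the converse, fix $1\le i\le j$ and consider $n$ instances of a goal $h$. Group $i$ reports according to the instance that produced them. The moment density of order $i$ is then a sum over partitions $\mathcal P$ of the reports. The term for $\mathcal P$ is $n(n-1)\cdots(n-|\mathcal P|+1)$ times the product of the single-instance densities of its blocks. This is a polynomial in $n$. Its linear coefficient $\kappa_h$ is analytic in the time gaps, and comparison with (4) shows that it integrates to $\Psi_h(p)$ over $J_1\times\dots\times J_i$.

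Let $w$ have order $i$. By (2), the value of $[w]$ is obtained from the moment densities of order $i$ by a fixed linear combination $\partial_w$ of derivatives at zero gaps. For $n$ instances this value is $n\Phi_h(w)$, by Lemma 1. Comparing coefficients of $n$ gives $\Phi_h(w)=\partial_w\kappa_h$.

Now let a real vector $d$ be orthogonal to all the $\Psi(p)$. Then $\sum_h d_h\kappa_h$ integrates to zero over every probe of order $i$, so it vanishes by continuity. Applying $\partial_w$ gives $\Phi(w)\cdot d=0$. Thus $d$ is orthogonal to $W_j$. ∎

If $g$ has finite order $r$, Lemma 2 and (5) provide at most $|I|$ probes of order at most $r$, and coefficients $\gamma_p$, such that for every $k$,
$$k_g=\sum_p\gamma_p\,(\operatorname{cum}(p)-\lambda_p).\tag{6}$$
The probes depend only on the library. They can be found offline by enumerating probes until $\dim W_r$ of their vectors are numerically certified to be independent. We claim no polynomial bound for this search.

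The recognizer processes a *block* of $T_0$ unit time windows as follows:

(a) In each window and for each probe, count $Z_1,\dots,Z_j$ in the translated intervals. At the end of the window, add each product $\prod_{i\in B}Z_i$ to a running sum.

(b) At the end of the block, substitute the averages for the expectations in (4), evaluate (6), and round to the nearest integer.

Successive blocks are separated by a pause of fixed length $t_0$. The output is the majority answer over the blocks, which a streaming vote maintains with two counters [Boyer and Moore, 1991]. No report is ever assigned to a plan.

**Theorem 3.** *With timestamped observations, a goal $g$ of finite order $r$ in a persistent library is recognizable. Moreover, given a bound $\Lambda\ge\max(1,|k|+\lambda)$, the counting recognizer outputs $k_g$ from $\sigma_T$ with error probability at most*
$$2\exp\big(-T/(C\Lambda^r)\big).$$
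*It uses $O(2^r|I|)$ counters and at most $C$ arithmetic operations per report and per window.*

*Proof.* The resource bounds are immediate. We first show that the joint chain forgets its past at a rate independent of $k$. In $L^2(\pi_h)$,
$$-\langle f,Q_hf\rangle=\tfrac12\sum_{x\ne y}\pi_h(x)Q_h(x,y)(f(x)-f(y))^2.$$
By irreducibility, there is $\zeta>0$ such that this is at least $\zeta\|f\|^2$ for every $h$ and every $f$ of mean zero. Hence $e^{tQ_h}$ has norm at most $e^{-\zeta t}$ on such functions.

The space $L^2(\pi)$ is an orthogonal sum of invariant tensor products, each factor being either the constants or the functions of mean zero. Writing $\Pi$ for the projection onto the constants, we obtain, for every $k$,
$$\|e^{tQ}-\Pi\|\le e^{-\zeta t}.\tag{7}$$
By the Markov property, functions of two windows separated by a gap $t$ have correlation at most $e^{-\zeta t}$ in absolute value.

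Next consider one block. For a probe of order $j$, put $\xi_i=(Z_i-EZ_i)/\sqrt\Lambda$. By additivity, all joint cumulants of the $Z_i$ up to order $2r$, with repetitions allowed, are at most $C\Lambda$ in absolute value. The moments of the $\xi_i$ up to order $2r$ are therefore bounded by $C$. Together with (7), this shows that the block average of each product $\prod_{i\in B}\xi_i$ has variance at most $C/T_0$.

Step (b) computes the cumulant of the empirical distribution of the counts. Its error is exactly $\Lambda^{j/2}$ times the corresponding error for the $\xi_i$. The polynomial (4) is Lipschitz on bounded sets. So the block's answer is correct whenever all these averages are within $\Lambda^{-r/2}/C$ of their means. By Chebyshev's inequality,
$$P(\text{the block errs})\le C\Lambda^r/T_0.\tag{8}$$

A single block of length $\lfloor T\rfloor$ needs no knowledge of $\Lambda$, and by (8) its error probability tends to zero for every $k$. Thus $k_g$ is almost surely a function of the infinite record. Martingale convergence shows that $g$ is recognizable.

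Finally, choose $T_0\le C\Lambda^r$ so that (8) is at most $1/32^2$, and $t_0$ so that $e^{-\zeta t_0}\le1/32$. With $X_t$ denoting the joint state, define
$$(Ff)(x)=E\big[\mathbf 1_{\{\text{the block errs}\}}\,f(X_{T_0})\mid X_0=x\big].$$
Then $\|F\|\le1$ and $\|F\Pi\|=\|F\mathbf 1\|\le1/32$. By (7), $\|Fe^{tQ}\|\le1/16$ for all $t\ge t_0$.

The probability that $l$ specified blocks all err has the form $\langle\mathbf 1,Fe^{t_1Q}\cdots Fe^{t_lQ}\mathbf 1\rangle$ with all $t_i\ge t_0$, so it is at most $16^{-l}$. Hence at least half of $n$ blocks err with probability at most $2^n16^{-n/2}=2^{-n}$. Taking $n=\lfloor T/(T_0+t_0)\rfloor$ completes the proof. ∎

## 6 Bounding the Power of Exact Inference

The counting recognizer discards almost everything it sees. We now show that, in the presence of spurious reports, keeping everything would not improve the exponent.

**Theorem 4.** *Let $g$ have finite order $r$ in a persistent library. There are conjunctive goals $d^+$ and $d^-$, with $d^+_g>0=d^-_g$, such that for every $\lambda\ge1$, every $T$ and every conjunctive goal $k$, the Kullback-Leibler divergence between the laws of $\sigma_T$ under $k+d^+$ and $k+d^-$ is at most $CT/\lambda^r$. Every test between these two conjunctive goals errs on one of them with probability at least*
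$$\tfrac14\exp(-CT/\lambda^r).$$

*Proof.* Since $e_g\notin W_{r-1}$, there is an integer vector $d$ orthogonal to $W_{r-1}$ with $d_g>0$. Any such vector will do. Merging in an independent stream cannot increase the divergence, so we may take $k=0$. The last assertion follows from the first, because the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [Tsybakov, 2009, Lemma 2.6].

We run the exact recognizers for $d^+$ and $d^-$ on the same record, generated by $d^+$, and compare their predictions. Let $p^\pm_t$ be their posterior distributions over joint states, written as row vectors. Put
$$\alpha^\pm_a=p^\pm M^\pm_a\mathbf 1,\qquad G^\pm_a=\frac{p^\pm M^\pm_a-\alpha^\pm_ap^\pm}{\lambda+\alpha^\pm_a},\qquad \Delta_a=\alpha^+_a-\alpha^-_a.$$
The predicted rate of reports of $a$ is $\lambda+\alpha_a^\pm$, and $0\le\alpha_a^\pm\le C$. By Bayes' rule, $p^\pm$ jumps by $G_a^\pm$ at a report of $a$. Between reports, its derivative is $p^\pm Q^\pm-\sum_a(\lambda+\alpha_a^\pm)G_a^\pm$.

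For point processes with predicted rates $x_a$ and $y_a$, the divergence is the expected time integral of $\sum_a(x_a\ln(x_a/y_a)-x_a+y_a)$ [Brémaud, 1981]. Each summand is at most $(x_a-y_a)^2/y_a$. Therefore
$$\mathrm{KL}\le\frac1\lambda\sum_a\int_0^TE[\Delta_a(t)^2]\,dt.\tag{9}$$
It remains to prove that $E[\Delta_a(t)^2]\le C\lambda^{-(r-1)}$, uniformly in $t$.

For the rest of the proof, let $Q$ and $M_a$ be the block-diagonal matrices formed from the two systems, and let $v_t=(p_t^+,-p_t^-)$. Let $V_j$ be the span of the columns $w\mathbf 1$, where $w$ has order at most $j$. Then
$$QV_j\subseteq V_j,\qquad M_aV_j\subseteq V_{j+1}.$$
By Theorem 1, $v_0$ annihilates $V_{r-1}$. Define
$$s_j(t)=\max\{|v_tu|:u\in V_j,\ \|u\|_\infty\le1\},\qquad S_j=\sup_tE[s_j(t)^2].$$
We have $s_1\le s_2\le\dots\le2$, and $|\Delta_a|=|vM_a\mathbf 1|\le Cs_1$.

Let $B_a(t)$ be the number of reports of $a$ up to time $t$, minus the integral of $\lambda+\alpha_a^+$. This is a martingale. With coefficients evaluated just before any jump, the update rules read
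$$dv=vQ\,dt+\sum_aH_a\,dB_a+\sum_aH'_a\,dt,\tag{10}$$
where $H_a=(G_a^+,-G_a^-)$ and $H'_a=(0,-\Delta_aG_a^-)$.

Replacing $\alpha_a^-$ by $\alpha_a^+$ in the formula for $G_a^-$ changes it by at most $C|\Delta_a|/\lambda$ in norm. This replacement turns $H_a$ into $(vM_a-\alpha_a^+v)/(\lambda+\alpha_a^+)$. It follows that, for $u\in V_j$,
$$|H_au|+|H'_au|\le C\,\|u\|_\infty\,s_{j+1}/\lambda.\tag{11}$$
Also $G_a^\pm\mathbf 1=0$, so $H_a$ and $H_a'$ annihilate every column that is constant on each of the two blocks.

Fix $1\le j\le r-1$ and $u\in V_j$ with $\|u\|_\infty\le1$. As $\tau\to\infty$, $e^{\tau Q}u$ converges to a column of $V_j$ that is constant on each block. The difference $u_\tau$ between $e^{\tau Q}u$ and this limit lies in $V_j$ and has norm at most $Ce^{-\tau/C}$. We solve (10) by variation of constants. Since $v_0e^{tQ}u=0$, this gives
$$v_tu=\sum_a\int_0^tH_a(\tau)\,u_{t-\tau}\,dB_a(\tau)+\sum_a\int_0^tH'_a(\tau)\,u_{t-\tau}\,d\tau.$$

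The martingale $B_a$ accumulates variance at rate $\lambda+\alpha_a^+\le C\lambda$. By (11), each integral of the first kind has second moment at most
$$C\lambda\int_0^te^{-2(t-\tau)/C}\,\frac{S_{j+1}}{\lambda^2}\,d\tau\le \frac{CS_{j+1}}\lambda.$$
By (11) and Minkowski's inequality, each integral of the second kind has second moment at most $CS_{j+1}/\lambda^2$. Summing over a basis of $V_j$, we obtain
$$S_j\le CS_{j+1}/\lambda\qquad(1\le j\le r-1).$$
Since $S_r\le4$, it follows that $S_1\le C\lambda^{-(r-1)}$. Substituting in (9) proves the theorem. ∎

Taking $k_g=0$ in Theorem 4 shows that the bound applies even to deciding whether $g$ is pursued at all. Combining it with Theorem 3 gives our main conclusion.

**Corollary 1.** *Fix a persistent library, a goal $g$ of finite order $r$, and a positive ratio $\lambda/K$. For large $K$ and $\delta\le1/8$, consider deciding from timestamped observations whether $g$ is pursued, with error at most $\delta$ for every $|k|\le K$. The least observation time that suffices is $\Theta(K^r\log(1/\delta))$, during which*
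$$\Theta\big(K^{r+1}\log(1/\delta)\big)$$
*reports arrive on average. The counting recognizer attains this bound.*

For the patrols, on the order of $K^3$ reports are needed at constant error. The same holds, up to a constant factor, whether the observer keeps a few counters or the whole hypothesis space.

## 7 Removing the Timestamps

We now suppose that every action is observed, that $k\ne0$, and that only the sequence of actions is recorded. A goal $h$ has *constant width* $\omega_h>0$ if its plan always has $\omega_h$ pending actions, so that $Q_h=\sum_aM_{h,a}-\omega_h\mathrm{Id}$. Totally ordered plans have width 1.

If all widths are constant, the report times form a Poisson process of rate $\rho=\omega\cdot k+|A|\lambda$, independent of the action sequence. An observer who knows $\rho$ can generate the timestamps and apply Theorem 3.

The lower bound also carries over, provided that there are at least two goals. We can then choose $d$ orthogonal to $\omega$, so that both alternatives have the same $\rho$. This is automatic for $r\ge2$, because $\omega=\sum_a\Phi(a)\in W_1$. The interval $[0,n/\rho]$ contains at least $n$ reports with probability at least $1/2$. So the divergence for $n$ actions is at most twice the divergence for that interval.

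When $\rho$ is unknown, further confusions become possible. For the rest of this section let $\lambda=0$; spurious actions can be modelled by a one-state goal. The action sequence of $k$ comes from an irreducible finite chain whose initial distribution has full support. Its law therefore has the same null sets as a stationary ergodic law $\nu_k$. Distinct ergodic laws are separated by the frequencies of finite strings. Hence $g$ is recognizable without timestamps exactly when there are no $k,k'$ with $k_g>0=k'_g$ and $\nu_k=\nu_{k'}$.

**Theorem 5.** *For fully observed persistent libraries of constant width, whether a goal is recognizable without timestamps can be decided in polynomial time.*

*Proof.* We have $\nu_k=\nu_{k'}$ exactly when $k$ has the same timed law as $k'$ sped up by some factor $s>0$, necessarily $s=(\omega\cdot k)/(\omega\cdot k')$. Speeding up multiplies all matrices by $s$. Apply Theorem 1 to the library together with its sped-up copy. The condition becomes
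$$\Phi(w)\cdot k=s^{|w|}\,\Phi(w)\cdot k'\quad\text{for all nonempty }w.\tag{12}$$
For a fixed rational $s$, the algorithm of Theorem 2, run on the doubled library, reduces (12) to polynomially many equations. Add the constraints $k,k'\ge0$, $k_g=1$ and $k'_g=0$. The result is a linear program. Since (12) is homogeneous, any rational solution scales to a pair of conjunctive goals that makes $g$ unrecognizable, and conversely.

It remains to limit the values of $s$. Suppose that (12) holds, and consider $\mu_k(xe^{tQ}y)$ for brackets $x,y$. Both brackets are Kronecker sums. The terms in which they act on different instances are constant in $t$, and the others have the form $\mu_h(xe^{tQ}y)$. So the nonzero exponents of this function are eigenvalues of the matrices $Q_h$. The same function arises from the sped-up $k'$, so its exponents are also $s$ times such eigenvalues. If the function is nonconstant for some $x,y$, then $s$ is a ratio of two nonzero eigenvalues.

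Otherwise, (1) gives $\mu_k(xy)=\mu_k(x)\mu_k(y)=\mu_k(yx)$ for all brackets $x,y$. Both sides of (12) then vanish when $|w|\ge2$. In this case the pair $(\omega\cdot k')k$, $(\omega\cdot k)k'$ satisfies (12) with $s=1$.

Let $\chi$ be the product of the characteristic polynomials of the $Q_h$, with the zero roots removed. It is enough to try $s=1$ and the positive rational roots of the resultant $\prod_{\chi(\beta)=0}\chi(s\beta)$. This is a nonzero rational polynomial in $s$. It can be computed, and its rational roots found, in polynomial time [Lenstra *et al.*, 1982]. ∎

With partial orders the size of the pending set fluctuates, and this changes the complexity of the problem.

**Theorem 6.** *For fully observed persistent libraries, deciding whether a goal is recognizable without timestamps is coNP-hard. This holds even if every goal has at most three states and only one rule is not totally ordered.*

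*Proof.* We reduce from exact cover of a set $U$ by 3-element subsets, which is NP-complete [Garey and Johnson, 1979]. The actions are $a$, $b$ and the elements of $U$. Let $q=3/(|U|+3)$.

For $x\in\{a,b\}$, a subgoal $X_x$ expands to $x$ with probability $q$. For each $u\in U$, it expands to the sequence $uX_x$ with probability $q/3$. The intendable goals are:

- $g\rightarrow X_aX_bX_b$, where $X_a$ comes first and the two copies of $X_b$ are unordered;
- $h\rightarrow abb$, totally ordered;
- for each given subset, a goal whose plan is one uniformly chosen element of that subset.

Each rule choice can be postponed until its action is executed, so $g$ and $h$ have three states each. We claim that $g$ is unrecognizable if and only if an exact cover exists.

Consider one instance of $g$. At each step, independently, it produces each $u$ with probability $q/3$ and otherwise the next letter of the cycle $abb$. One instance of $h$ together with the goals of an exact cover does exactly the same. So a cover makes $g$ unrecognizable.

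Conversely, suppose that $\nu_k=\nu_{k'}$ with $k_g>0=k'_g$. Put $n=k_g+k_h$, $z=qk_g+k_h$ and $N=|k|$. The longest possible run of $a$'s shows that $k'_h=n$. After the string $a^n$, all $n$ instances of $g$ and $h$ have just executed $a$. After $a^nb^{2n}$, all are at the start of their plans.

Under $k'$, the next action lies in $\{a,b\}$ with probability $n/|k'|$ after any history. Under $k$, this probability is $(z+qk_g)/(N+k_g)$ after the first string and $z/N$ after the second. Since $k_g>0$, equality forces $z/N=q=n/|k'|$.

Now consider the probability that $b$ follows $a^nb^{2n}a$. Under $k'$ it is $1/|k'|=q/n$. Under $k$ it is
$$\frac{qk_g}{z}\cdot\frac{2q}{N+1}+\frac{k_h}{z}\cdot\frac1N\ \ge\ \frac{q^2k_g+k_h}{zN}\ \ge\ \frac{z}{nN}=\frac qn,$$
where the second inequality is Cauchy-Schwarz. The first inequality is strict unless $N=1$. So $k$ is a single instance of $g$, and $k'_h=1$.

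Under $k$, each $u$ occurs one third as often as $a$ and $b$ together. Under $k'$, this ratio is one third of the number of instances whose subset contains $u$. Every $u$ is therefore covered exactly once. ∎

## 8 Conclusion

For persistent finite-state goals observed in steady state with timestamps, one integer tells whether a goal can be recognized, and it is computable in polynomial time from the separate plans. When spurious reports arrive at a rate proportional to the number of instances, the same integer fixes how many observations recognition takes. Counters then do as well as the full hypothesis space, up to a constant factor in the worst case.

These results do not cover plans that are executed only once, or recursion with unboundedly many states. The constants can be large for large libraries. The guarantees are error probabilities under the model, whereas DOPLAR bounds goal probabilities for each given sequence. Two problems remain open: the optimal number of observations in the absence of spurious reports, and the decidability of recognizability for partially ordered plans without timestamps.
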